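# How Much Channel Knowledge Do Over-the-Air Federated Linear Bandits Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies federated contextual linear bandits in which $M$ devices report to a server by over-the-air computation (AirComp) and know their fading coefficients only imperfectly. The devices act for $T$ rounds in dimension $d$, share $B$ coherence blocks of $K$ slots, and hold channel estimates whose correlation with the true channel is $\mu$. We prove that the minimax regret is, up to logarithmic factors,
$$d\sqrt{MT}+Md\sqrt{\frac{T}{B(K+\mu^2M)}},$$
provided that the horizon is long, a block can hold a Gram matrix and a reward vector, and $B$ exceeds $d$ by a polylogarithmic factor. The upper bound holds for adaptively chosen decision sets at constant signal-to-noise ratio. The lower bound covers arbitrary coding, pilots, event triggers and symbol-by-symbol feedback. For $M\ge d$, centralized regret therefore takes $\tilde\Theta(d+\min\{M/K,\mu^{-2}\})$ blocks.

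## I. Introduction

In a contextual linear bandit, a learner repeatedly picks a feature vector and receives a noisy linear reward. One learner can guarantee regret $\tilde O(d\sqrt T)$ [2]. Thus $M$ isolated devices pay $\tilde O(Md\sqrt T)$, while devices that pool their data pay $\tilde O(d\sqrt{MT})$.

Federated algorithms reach the pooled rate by exchanging Gram matrices and reward vectors when a local event fires [3], [4]. The cost in bits was studied in [5], and [6] treated a single client on a Gaussian channel. Wang, Jiang, Liu, Wang and Shi [1] moved the exchange to a fading multiple access channel. Their devices invert their channels and transmit together, so a synchronization occupies one block of $(d^2+3d)/2$ slots however large $M$ is. This presumes perfect channel state information (CSI), obtained at no cost.

Imperfect CSI has mostly been analyzed for particular transceivers. Zero-mean fading defeats type-based estimation [7], and the error of truncated channel inversion grows like $\mu^{-2}$ [8]. Schemes that need little or no CSI appear in [9], [10]. The converse of [11] applies to general one-shot encoders. However, it sees the channel only through its sum capacity, and so does not rule out pooling all devices without CSI.

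We ask how the best possible regret depends on the quality of the CSI, when any further channel estimation must use the same blocks as the data. To our knowledge this question has not been considered. The contributions are as follows.

- We prove that no scheme pools the data of more than about $K+\mu^2M$ devices per block. The unknown signs of the fading turn the $M$-device network into a two-party protocol for estimating a correlation, a problem solved by Hadar, Liu, Polyanskiy and Shayevitz [12].
- We match this bound for adaptively chosen decision sets. Such sets force about $d$ synchronizations, each with new fading. Our scheme divides the blocks among them at only a logarithmic loss.
- With the block length of [1] and $\tilde\Theta(d)$ blocks, we find that centralized regret is attainable exactly when $M\lesssim d^3$ or $\mu\gtrsim d^{-1/2}$, up to logarithms.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, $\|x\|_A^2=x^{\mathsf T}Ax$, and $\preceq$ is the semidefinite order. $D$ and $I$ denote relative entropy and mutual information in nats, and $\mathbf I$ is the identity. The letters $C,c,C_0,C_1$ denote positive universal constants, of which $C$ and $c$ may change between lines. We put
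$$L=\lceil10\log(4dMT)\rceil,\qquad L_P=L+\log(1+P),$$
where $P$ is the signal-to-noise ratio (SNR). A tilde hides powers of $L_P$.

## II. System Model

### A. Federated Linear Bandits

In round $t\in[T]$, device $i\in[M]$ sees a decision set $\mathcal D_{i,t}\subset\mathbb R^d$, plays $x_{i,t}\in\mathcal D_{i,t}$, and observes $y_{i,t}=\langle x_{i,t},\theta^*\rangle+\eta_{i,t}$. The group pseudo-regret is
$$\mathcal R(T)=\sum_{i,t}\max_{x\in\mathcal D_{i,t}}\langle x-x_{i,t},\theta^*\rangle .$$

Event triggers are free, as in [1]. After each round any device may raise a *flag*, and everyone learns whether some flag was raised. If so, the server holds a synchronization of one or more blocks. Communication and flags stop once $B\ge1$ blocks have been used.

### B. Communication Model

In slot $s\in[K]$ of block $b\in[B]$, device $i$ sends $\phi_{i,b,s}\in\mathbb C$ and the server receives
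$$z_{b,s}=\sum_{i=1}^M h_{i,b}\phi_{i,b,s}+n_{b,s},\qquad h_{i,b}=\mu\hat h_{i,b}+\sqrt{1-\mu^2}\,\tilde h_{i,b}.$$
All $\hat h_{i,b}$, $\tilde h_{i,b}$ and $n_{b,s}$ are independent $\mathcal{CN}(0,1)$ variables. Every device must satisfy $\sum_s|\phi_{i,b,s}|^2\le KP$ in every block.

The estimates $\hat h_{i,b}$ are revealed to everyone at the start of block $b$. They represent all free channel knowledge, including any obtained by reciprocity. Perfect CSI is $\mu=1$ and no CSI is $\mu=0$.

The downlink is error-free, and the server may broadcast after every slot. A *scheme* is any randomized rule for choosing actions, flags, symbols and broadcasts from the information available to each party.

### C. Proposed Scheme

Let $\kappa=\min\{1,\mu^2+K/M\}$. The first procedure adds matrices over the air. When the free estimates are poor, groups of devices share a pilot. This gives every device a weak estimate of its own channel.

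**Algorithm 1: Aggregation.** Device $i$ holds $Q_i\in\mathbb R^{d\times(d+1)}$. A scale $\sigma$ and a number of blocks $B'$ are public. Put $r=\lfloor B'/16\rfloor$, $\mu_0=\sqrt{\kappa/18}$ and $\gamma=\sqrt{d/2}/\sigma$. A device with $\|Q_i\|>\sigma$ replaces $Q_i$ by zero. Split the columns into at most eight pieces of at most $\lceil(d+1)/8\rceil$ columns, and give each piece $2r$ blocks.

1. If $\mu^2\ge\min\{1,K/M\}$, then in each block set $\chi_i=\hat h_{i,b}$ and $\mu_i=\mu$.
2. Otherwise split the devices evenly into $G=\min\{M,\lfloor K/2\rfloor\}$ groups. In each block, every group has a slot in which all its members send $1$, and the server broadcasts the output $z$. A member of a group of size $g$ sets $\mu_i=(1+g)^{-1/2}$ and $\chi_i=\mu_iz$.
3. In the first $r$ blocks with $|\chi_i|\ge1/2$, device $i$ sends the entries of its piece multiplied by $\gamma\alpha_i$, where $\alpha_i=\mu_0/(2\mu_i\chi_i)$. In the other blocks $\alpha_i=0$.
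4. The server adds the real parts of the data outputs over the $2r$ blocks and divides by $\gamma r\mu_0/2$. The resulting pieces form $\hat Q$.

The learning algorithm uses the constant $C_1$ of Lemma 1 below and the parameters
$$N=20dL,\quad B_0=\Big\lfloor\frac B{NL}\Big\rfloor,\quad \tau=\frac{\kappa B_0}{7680C_1^2L^4},\quad \beta=48\sqrt{dL^3}+\sqrt{L/\tau}.$$
An *epoch* is the set of rounds between consecutive synchronizations. Let $w_k$ be the largest power of two dividing $k$. *Window* $k$ consists of epochs $k-w_k+1,\dots,k$.

**Algorithm 2: Federated linear bandits with imperfect CSI.** Start with $\hat V_0=\mathbf I$ and $\hat s_0=\hat\theta_0=0$. In epoch $k$, write $H=\hat V_{k-1}$ and reset every device's *load* to zero.

1. *Shared rounds.* A device with load below $\tau$ plays a maximizer $x$ of $\langle x,\hat\theta_{k-1}\rangle+\beta\|x\|_{H^{-1}}$. It gives the sample the weight $\omega=\min\{1,1/(M\|x\|^2_{H^{-1}})\}$. It adds $\ell=\omega\|x\|^2_{H^{-1}}$ to its load and raises a flag with probability $\ell$.
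2. *Local rounds.* Any other device plays OFUL [2], with regularizer $1$ and failure probability $e^{-L}$. It uses only the data from its own local rounds in all epochs so far.
3. *Aggregation.* After a flag, device $i$ forms $U_i=\sum\omega xx^{\mathsf T}$ and $u_i=\sum\omega xy$ over its shared rounds in window $k$. It sets $Q_i=[W_i,\,q_i]$, where
$$W_i=H^{-1/2}U_iH^{-1/2},\qquad q_i=H^{-1/2}(u_i-U_i\hat\theta_{k-1})/\beta .$$
Algorithm 1 is run with $B'=w_kB_0$ and $\sigma^2=120\tau Lw_k$, and returns $[\hat W,\hat q]$.
4. *Broadcast.* The server replaces $\hat W$ by $(\hat W+\hat W^{\mathsf T})/2$ and computes
$$\hat U^{(k)}=H^{1/2}\hat WH^{1/2},\qquad \hat u^{(k)}=\beta H^{1/2}\hat q+\hat U^{(k)}\hat\theta_{k-1}.$$
It announces $\hat V_k=\hat V_{k-w_k}+\hat U^{(k)}$, $\hat s_k=\hat s_{k-w_k}+\hat u^{(k)}$ and $\hat\theta_k=\hat V_k^{-1}\hat s_k$.

If some $\hat V_k$ is not positive definite, or $N$ synchronizations have occurred, the devices stop communicating and play arbitrarily.

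**Remark 1.** Several ingredients are borrowed. Dyadic windows come from private counting [13] and were used for federated bandits in [4]. Centering and scaling by a fed-back estimate appears in [6], and the flag probabilities resemble online row sampling [14].

Two further choices address imperfect CSI, whose error grows with the signal. Each window receives blocks in proportion to its length, so all windows are equally accurate. The cap $\tau$ prevents a few devices from dominating that error.

## III. Theoretical Regret Analysis

### A. Preliminaries

**Assumption 1.** Each $\mathcal D_{i,t}$ is a nonempty compact subset of the unit ball and may depend on all earlier rounds. Also $\|\theta^*\|\le1$. With samples ordered by round and then by device, each $\eta_{i,t}$ is $1$-sub-Gaussian conditionally on the past and on $x_{i,t}$.

**Assumption 2.** $K\ge(d^2+3d)/2$, $P\ge1$ and $T\ge\max\{M,d^2\}$.

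**Definition 1.** The minimax regret $\mathcal R^*$ is the infimum over schemes of the supremum of $\mathbb E\mathcal R(T)$ over instances satisfying Assumption 1. The *effective number of devices* is
$$m=\min\{M,\;B(K+\mu^2M)\}=M\min\{1,\kappa B\}.$$

**Lemma 1.** Under Assumption 2, Algorithm 1 meets the slot and power constraints. Suppose that $B'\ge64L$, that the $Q_i$ are determined before the blocks begin, and that
$$\max\Big\{\Big\|\sum_iQ_iQ_i^{\mathsf T}\Big\|,\Big\|\sum_iQ_i^{\mathsf T}Q_i\Big\|\Big\}\le\sigma^2. \tag{1}$$
Then, with probability at least $1-8(M+2d)e^{-L}$,
$$\Big\|\hat Q-\sum_iQ_i\Big\|\le C_1\sigma\sqrt{L/(\kappa B')}.$$

### B. Regret Analysis

**Theorem 1.** Let Assumptions 1 and 2 hold and let $B\ge C_0dL^7$. Algorithm 2 uses at most $B$ blocks, and
$$\mathbb E\mathcal R(T)\le CL^5\,Md\sqrt{T/m}.$$

**Theorem 2.** Let $T\ge d^2$, and let $K\ge1$, $P>0$ and $\mu\in[0,1]$ be arbitrary.

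(a) For every $B$, we have $\mathcal R^*\ge cL_P^{-3/2}Md\sqrt{T/m}$. This holds even with one fixed decision set common to all devices.

(b) If $B\le d/8$, then $\mathcal R^*\ge cMd\sqrt{T/B}$.

The proofs are in the Appendix.

**Corollary 1.** Under Assumption 2, if $B\ge C_0dL^7$ then $\mathcal R^*=\tilde\Theta(Md\sqrt{T/m})$. For $M\ge d$, the number of blocks necessary and sufficient for regret $\tilde O(d\sqrt{MT})$ is
$$\tilde\Theta\big(d+\min\{M/K,\;\mu^{-2}\}\big).$$

*Proof.* The first claim and sufficiency follow directly from the theorems. Suppose $\mathcal R^*\le Ad\sqrt{MT}$ with $A\ge1$. Part (a) gives $B(K+\mu^2M)\ge cM/(A^2L_P^3)$. Part (b) gives either $B>d/8$ or $B\ge cM/A^2\ge cd/A^2$. ∎

**Remark 2.** The two terms in $K+\mu^2M$ have different origins.

- The term $\mu^2M$ is the value of the free estimates. No coding improves the $\mu^{-2}$ penalty of channel inversion by more than logarithms when $\mu^2\ge K/M$.
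- The term $K$ is what the block can learn about the channel by itself. Shared pilots with one feedback step achieve it, so further interaction gains only logarithms.

## IV. Impacts of Key Parameters

This section evaluates Corollary 1 analytically; no simulations are reported. Take $K=(d^2+3d)/2$ as in [1], and $B=\lceil C_0dL^7\rceil$. Ignoring logarithms, there are three regimes.

| Regime | Devices pooled | Minimax regret |
|---|---|---|
| $M\lesssim d^3$ or $\mu^2\gtrsim1/d$ | $M$ | $d\sqrt{MT}$ |
| $d^2/M\lesssim\mu^2\lesssim1/d$ | $d\mu^2M$ | $\sqrt{dMT}/\mu$ |
| $M\gtrsim d^3$ and $\mu^2\lesssim d^2/M$ | $d^3$ | $M\sqrt{T/d}$ |

A small network needs no free CSI, and a large one needs only a correlation of order $d^{-1/2}$. Without free CSI, the regret at a fixed block budget eventually grows linearly in $M$.

Transmit power cannot replace channel knowledge. The upper bound already holds at $P=1$, and $P$ enters the lower bound only through its logarithm.

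## V. Conclusion

We determined, up to logarithms, how the regret of over-the-air federated linear bandits depends on channel knowledge. Once the block budget exceeds about $d$, each coherence block is worth $K+\mu^2M$ devices. The logarithmic powers have not been optimized. For fewer blocks, or for blocks too short to hold a Gram matrix, we have proved lower bounds only.

## Appendix A. Proof of Lemma 1

In either mode, within a block, $h_i=\mu_i\chi_i+e_i$ with $\chi_i\sim\mathcal{CN}(0,1)$. The vector $e$ is the residual of a Gaussian conditional expectation. It is therefore circular Gaussian, independent of $\chi$, with covariance at most $\mathbf I$.

In the first mode $\mu_i^2\ge\kappa/2$. In the second, $\mu_i^2\ge G/(3M)\ge\min\{1,K/M\}/9\ge\kappa/18$. Hence $|\alpha_i|\le1$.

A piece has at most $d\lceil(d+1)/8\rceil\le K/2$ entries, so it fits beside the pilots. Its squared Frobenius norm is at most $d\sigma^2$. A device thus spends energy at most $1+d^2/2\le KP$ per block.

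Fix a piece, and write $Q_i$ for its columns. Condition (1) still holds. Since $\Pr(|\chi_i|\ge1/2)=e^{-1/4}>3/4$, Hoeffding's inequality shows that device $i$ finds $r$ usable blocks except with probability $e^{-r/4}\le e^{-L}$.

Condition on all the $\chi$'s, and suppose every device finds $r$ blocks. In each of them $h_i\alpha_i=\mu_0/2+\alpha_ie_i$. The error is therefore $2Z/(r\mu_0)$, where
$$Z=\sum_i\nu_iQ_i+\Gamma/\gamma,\qquad \nu_i=\sum_{\text{blocks}}\operatorname{Re}(\alpha_ie_i).$$
Here $\nu$ is centered Gaussian with covariance at most $r\mathbf I$, and the independent matrix $\Gamma$ has i.i.d. $\mathcal N(0,r)$ entries. Consequently
$$\max\{\|\mathbb EZZ^{\mathsf T}\|,\|\mathbb EZ^{\mathsf T}Z\|\}\le r\sigma^2+rd/\gamma^2=3r\sigma^2 .$$

For a centered Gaussian $d_1\times d_2$ matrix with this maximum at most $v$, [15, Thm. 4.1.1] gives $\Pr(\|Z\|\ge t)\le(d_1+d_2)e^{-t^2/(2v)}$. Hence $\|Z\|\le\sigma\sqrt{6rL}$ except with probability $2de^{-L}$. Summing over the pieces and using $r\ge B'/32$ finishes the proof. ∎

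## Appendix B. Proof of Theorem 1

**Lemma 2.** Let $z_0=0$ and $z_j=A_jz_{j-1}+\eta_ja_j$. Suppose $A_j$ and $a_j$ are predictable, $\|A_j\|\le1$, and $\eta_j$ is conditionally $1$-sub-Gaussian. Put $s_j=1+\sum_{l\le j}\|a_l\|^2$. With probability at least $1-e^{-L}$, we have $\|z_j\|^2\le s_j(2L+\log s_j)$ for all $j$.

*Proof.* Write $e^{\|z\|^2/(2s)}=\mathbb E_ge^{\langle g,z\rangle/\sqrt s}$ with $g$ standard Gaussian. Conditionally on the past,
$$\mathbb Ee^{\|z_j\|^2/(2s_j)}\le\mathbb E_g\exp\Big(\frac{\langle g,A_jz_{j-1}\rangle}{\sqrt{s_j}}+\frac{\langle g,a_j\rangle^2}{2s_j}\Big)\le\sqrt{\frac{s_j}{s_{j-1}}}\;e^{\|z_{j-1}\|^2/(2s_{j-1})}.$$
The last step is a Gaussian integral, using $1-\|a_j\|^2/s_j=s_{j-1}/s_j$. So $s_j^{-1/2}e^{\|z_j\|^2/(2s_j)}$ is a supermartingale, and Ville's inequality applies. ∎

**Step 1: Setup.** Since $1+\log_2N\le L$, the algorithm uses at most $B_0\sum_{k\le N}w_k\le B_0NL\le B$ blocks. For $C_0$ large enough,
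$$B_0\ge64L,\qquad \tau\ge\frac{c\kappa B}{dL^6}\ge\frac1M,\qquad\text{and }\tau>2L\text{ if }\kappa=1. \tag{2}$$
Each sample has $\ell\le1/M$, so a device's load in an epoch is at most $2\tau$.

Let $\lambda_k$ be the total load in epoch $k$. Let $V_k=\mathbf I+\sum\omega xx^{\mathsf T}$ and $\Xi_k=\sum\omega x\eta$, with sums over all shared rounds in epochs $1,\dots,k$. For a given window, put $\xi_i=u_i-U_i\theta^*$.

**Step 2: The good event.** We require the following five properties.

1. *Every $\lambda_k\le2L$.* Within an epoch, $e^{\text{total load}}\mathbf 1\{\text{no flag yet}\}$ is a supermartingale, because $(1-\ell)e^\ell\le1$. So the load reaches $L$ without a flag with probability at most $e^{-L}$. The last round adds at most $1$.
2. *Fewer than $3N/4$ epochs end in a flag with $\lambda_k\le1/2$.* By a union bound over its flags, each epoch does so with conditional probability at most $1/2$. Azuma's inequality bounds the failure probability by $e^{-N/8}\le e^{-L}$.
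3. *Lemma 2 holds for the following $N+1$ processes.* One equals $V_{j-1}^{-1/2}$ times the running value of $\Xi$ during epoch $j$. For each window, another stacks the $M$ vectors $V_{j-1}^{-1/2}\xi_i$, with $\xi_i$ accumulated from the start of that window. A change of epoch applies the contraction $V_j^{-1/2}V_{j-1}^{1/2}$.
4. *The conclusion of Lemma 1 holds at every synchronization at which (1) holds.*
5. *For all $n\le T$, each device has regret at most $CdL\sqrt n$ in its first $n$ local rounds.* This is [2, Thm. 3], which fails with probability at most $e^{-L}$ per device.

The total failure probability is at most $CNMde^{-L}$. Since $\mathcal R(T)\le2MT$, failure adds at most a constant to the expected regret. We now work on the good event.

**Step 3: Confidence sets.** We show by induction that
$$\tfrac12V_k\preceq\hat V_k\preceq\tfrac32V_k,\qquad\|\hat\theta_k-\theta^*\|_{\hat V_k}\le\beta. \tag{3}$$
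This holds for $k=0$. Assume it for all indices below $k$, and consider synchronization $k$.

For $j\le k$ we have $\hat V_{j-1}\preceq\frac32V_{k-1}\preceq3H$. Hence $\|W_i\|\le\operatorname{tr}W_i\le6\tau w_k$. Also $\sum_iU_i\preceq V_k\preceq V_{k-1}+\lambda_kH\preceq4LH$. Together these give
$$\sum_iW_i^2\preceq24\tau Lw_k\mathbf I. \tag{4}$$

In property 3, each increment has $\|a\|^2\le\min\{1,\frac32\ell\}$. For window $k$ this gives $s\le4Lw_k$ and $\log s\le L$. For the first process it gives $s\le4LN$ and $\log s\le L$. Using $H^{-1}\preceq2V_{k-1}^{-1}$, we obtain
$$\sum_i\|\xi_i\|_{H^{-1}}^2\le24L^2w_k,\qquad\|\Xi_k\|^2_{V_k^{-1}}\le12L^2N=240dL^3. \tag{5}$$

Let $e=H^{1/2}(\theta^*-\hat\theta_{k-1})/\beta$. Then $\|e\|\le1$ and
$$q_i=W_ie+H^{-1/2}\xi_i/\beta. \tag{6}$$
By (4), (5) and $\beta^2\ge L/\tau$, we have $\sum_i\|q_i\|^2\le96\tau Lw_k$. Both norms in (1) are at most $\|\sum_iW_i^2\|+\sum_i\|q_i\|^2\le\sigma^2$. The aggregation error is therefore at most
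$$C_1\sqrt{120\tau Lw_k}\,\sqrt{L/(\kappa w_kB_0)}=\frac1{8L}.$$

This bounds the errors in both $\hat W$ and $\hat q$, and symmetrizing $\hat W$ does not increase its error. Moreover $\hat u^{(k)}-\hat U^{(k)}\theta^*=\beta H^{1/2}(\hat q-\hat We)$. With (6), we get
$$\pm\Big(\hat U^{(k)}-\sum_iU_i\Big)\preceq\frac{\hat V_{k-1}}{8L},\qquad\Big\|\hat u^{(k)}-\hat U^{(k)}\theta^*-\sum_i\xi_i\Big\|_{\hat V_{k-1}^{-1}}\le\frac\beta{4L}. \tag{7}$$
The same bounds hold for every earlier window.

Unrolling the recursion expresses $\hat V_k-\mathbf I$ and $\hat s_k$ as sums over at most $L$ windows that partition epochs $1,\dots,k$. Since $\hat V_{j-1}\preceq\frac32V_k$ for $j\le k$, (7) gives $\pm(\hat V_k-V_k)\preceq\frac3{16}V_k$. This proves the first half of (3), and also $\hat V_{j-1}\preceq3\hat V_k$.

Finally, $\hat s_k-\hat V_k\theta^*$ equals $\Xi_k-\theta^*$ plus at most $L$ of the error vectors in (7). By (5),
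$$\|\hat\theta_k-\theta^*\|_{\hat V_k}=\|\hat s_k-\hat V_k\theta^*\|_{\hat V_k^{-1}}\le\sqrt2\big(1+\sqrt{240dL^3}\big)+\frac{\sqrt3}4\beta\le\beta .$$

**Step 4: Number of epochs.** If $\lambda_k>1/2$, then (3) gives
$$\frac{\det V_k}{\det V_{k-1}}\ge1+\operatorname{tr}\big(V_{k-1}^{-1}(V_k-V_{k-1})\big)\ge1+\frac{\lambda_k}2\ge\frac54 .$$
Since $\log\det V_k\le dL$, fewer than $5dL=N/4$ epochs are of this kind. With property 2, fewer than $N$ epochs end in a flag. So the algorithm never stops early, and the total load is at most $2LN=40dL^2$.

**Step 5: Regret.** A shared round with $\omega=1$ has regret at most $2\beta\sqrt\ell$, by optimism and (3). One with $\omega<1$ has $\ell=1/M$, so its regret is at most $2=2M\ell$. By (2), $\beta\le CL^{7/2}\sqrt{dM/m}$. By Cauchy–Schwarz and $T\ge m$, the shared rounds contribute at most
$$2\beta\sqrt{40dL^2MT}+80MdL^2\le CL^{9/2}Md\sqrt{T/m}.$$

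If $\kappa=1$, then $\tau>2L$ and there are no local rounds. Suppose $\kappa<1$. In each epoch at most $2L/\tau$ devices reach the cap. There are thus at most $2LT/\tau$ local rounds in total, played by at most $2LN/\tau$ devices. By property 5 and Cauchy–Schwarz, their regret is at most
$$\frac{CdL^2\sqrt{NT}}\tau\le\frac{CL^{17/2}d^{5/2}\sqrt T}{\kappa B}=CL^{17/2}\sqrt{\frac{d^3}{\kappa BM}}\;Md\sqrt{\frac T{\kappa BM}} .$$
Here $\kappa BM\ge BK\ge d^3L^7$ and $\kappa BM\ge m$. The last expression is therefore at most $CL^5Md\sqrt{T/m}$. ∎

## Appendix C. Proof of Theorem 2

The next lemma is a form of the main inequality of [12], which builds on the symmetric strong data processing inequality of [16]. We include a proof because we need unequal correlations and continuous messages.

**Lemma 3.** Let $(X_i,Y_i)_{i\le M}$ be independent pairs of uniform signs with $\mathbb EX_iY_i=\rho_i$, where $|\rho_i|\le\rho\le1/2$. Let $\Pi$ be the transcript of a two-party protocol in which Alice holds $X$ and Bob holds $Y$. Let $P^0_\Pi$ be its law when all $\rho_i=0$. Then
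$$D(P_\Pi\|P^0_\Pi)\le4\rho^2\big[I(X;\Pi\mid Y)+I(Y;\Pi\mid X)\big].$$

*Proof.* The transcript density factors as $p(\pi|x,y)=f(\pi,x)g(\pi,y)$. Hence $p^0=\bar f\bar g$, where bars denote uniform averages. Put $S=I(X;\Pi)-I(X;\Pi|Y)$. Then
$$D(P_\Pi\|P_\Pi^0)-S=\mathbb E\log\frac{p(\Pi)f(\Pi,X)}{\bar f(\Pi)p(\Pi|X)}+\mathbb E\log\frac{p(\Pi)g(\Pi,Y)}{\bar g(\Pi)p(\Pi|Y)}\le0$$
by Jensen's inequality, since each ratio has mean at most one.

Let $O_i=(\Pi,X_{<i},Y_{>i})$. The chain rule and the independence of the pairs give
$$I(X;\Pi)\le\sum_iI(X_i;O_i),$$
$$I(X;\Pi|Y)\ge\sum_iI(X_i;O_i|Y_i),\qquad I(Y;\Pi|X)\ge\sum_iI(Y_i;O_i|X_i). \tag{8}$$
So $S\le\sum_iS_i$, where $S_i=I(X_i;O_i)-I(X_i;O_i|Y_i)$.

Given $(X_{\le i},Y_{\ge i})$, the vectors $X_{>i}$ and $Y_{<i}$ are independent, and their laws do not involve $(X_i,Y_i)$. The density of $O_i$ given $(X_i,Y_i)=(x,y)$ therefore factors as
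$$q(o)\,(1+a(o)x)(1+b(o)y),\qquad|a|,|b|\le1 .$$
It integrates to one for all four pairs $(x,y)$. So $q$ is a probability density and $\mathbb E_qa=\mathbb E_qb=\mathbb E_qab=0$. Substitution gives
$$S_i=\mathbb E\log\frac{(1+\rho_ibX_i)(1+\rho_iaY_i)}{1+\rho_iab}\le\rho_i\,\mathbb E[bX_i+aY_i]=\rho_i^2\,\mathbb E_q(a^2+b^2).$$
Here we used $\log(1+u)\le u$ and $\mathbb E\log(1+\rho_iab)=D(P_{O_i}\|q)\ge0$.

Each pair $(x,y)$ has probability at least $(1-\rho)/4$, and an average of divergences to a common law is minimized by the mixture. Thus $I(X_i;O_i|Y_i)$ is at least $1-\rho$ times its value for independent signs. That value is
$$\mathbb E_q\,\tfrac12\sum_{x=\pm1}(1+ax)\log(1+ax)\ge\tfrac12\mathbb E_qa^2 .$$
Hence $\mathbb E_qa^2\le4I(X_i;O_i|Y_i)$, and likewise $\mathbb E_qb^2\le4I(Y_i;O_i|X_i)$. Summing and applying (8) proves the lemma. ∎

### Part (a)

**Step 1: The instance.** We use the standard hypercube [17, Ch. 24] with $\mathcal N(0,1)$ reward noise. Let $\delta=c/\sqrt{L_P^3m}$ and $\Delta=\delta/\sqrt T$. Actions are $s/\sqrt d$ with $s\in\{\pm1\}^d$. Take $\theta^*=\Delta\sqrt d\,v$ with $v$ uniform on $\{\pm1\}^d$. Then $\|\theta^*\|=\Delta d\le1$, and
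$$\mathcal R(T)=2\Delta\sum_{i,t,j}\mathbf 1\{s_{i,t,j}\ne v_j\}. \tag{9}$$
Fix a scheme, a device $i_0$, a coordinate $j$, and all $v_l$ with $l\ne j$. We show that $\Pr(s_{i_0,t,j}\ne v_j)\ge1/4$ for every $t$.

**Step 2: One hidden bit per device.** Generate the rewards as
$$y_{i,t}=\Delta\sum_{l\ne j}s_{i,t,l}v_l+s_{i,t,j}\zeta_{i,t},$$
with $\zeta_{i,t}$ i.i.d. $\mathcal N(v_j\Delta,1)$. This has the correct law under any adaptive choice of actions. Write $T^{-1/2}\sum_t\zeta_{i,t}=\psi_ia_i$ with $a_i\ge0$ and $\psi_i=\pm1$. Let $\zeta_i^\perp$ be the component of $\zeta_i$ orthogonal to the all-ones vector.

Generate the fading as $h_{i,b}=X_ig_{i,b}$, with independent uniform signs $X_i$ and i.i.d. $g_{i,b}\sim\mathcal{CN}(0,1)$. Generate $\hat h_{i,b}$ as $\mu h_{i,b}$ plus independent $\mathcal{CN}(0,1-\mu^2)$ noise. This also has the correct law. Put $Y_i=X_i\psi_i$.

Let $\Omega$ collect all $a_i$, $\zeta_i^\perp$ and $g_{i,b}$, all random seeds of the scheme, and a supply of public coins. Its law does not depend on $v_j$. Given $\Omega$ and $v_j$, the $(X_i,Y_i)$ are independent pairs of uniform signs with correlations $v_j\tanh(\delta a_i)$.

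Call the channel estimates, channel outputs and synchronization times the *public history*. Given $\Omega$ and the public history, everything device $i$ does is a known function of $\psi_i$. On histories that cannot occur, define these functions arbitrarily within the power constraint.

**Step 3: Two parties simulate the network.** Make $\Omega$ public, give $X$ to Alice, and give $Y$ to Bob.

*Channel estimates.* Alice generates all $\hat h_{i,b}$ and announces them.

*Slots.* Any function of a sign is affine. So the next symbol of device $i$ is $\phi_i^0+\phi_i^1\psi_i$, with public coefficients of modulus at most $\sqrt{KP}$. Since $X_i\psi_i=Y_i$, the channel output is
$$\Big(\sum_ig_{i,b}\phi_i^0X_i+n'\Big)+\Big(\sum_ig_{i,b}\phi_i^1Y_i+n''\Big),$$
where $n',n''$ are independent $\mathcal{CN}(0,1/2)$ variables. Alice announces the first bracket and Bob the second.

*Flags.* At the start and after each synchronization, let $t_i(\psi_i)$ be the next round in which device $i$ would raise a flag if nobody did so earlier, or $\infty$ if there is none. Binary search finds $\min_it_i$ with $\lceil\log_2(T+1)\rceil$ tests of the form "is some $t_i\le t$?"

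Modulo two, the indicator of $t_i\le t$ is a function of $X_i$ plus a function of $Y_i$. Each test therefore asks whether a string held by Alice differs from a string held by Bob. Exchanging $r$ public random parities answers it with error probability at most $2^{-r}$. There are at most $n_0=B\lceil\log_2(T+1)\rceil$ tests. With $r=\lceil\log_2(32n_0)\rceil$, all are correct with probability at least $31/32$.

*Output.* The parties finally announce $X_{i_0}$ and $Y_{i_0}$. Unless a test erred, $\Omega$ and the transcript $\Pi$ now determine every action of device $i_0$.

**Step 4: Information cost.** For fixed $\Omega$ and $v_j$, let $J=I(X;\Pi|Y)+I(Y;\Pi|X)$. If $m\ge M/2$, then $J\le2M\log2\le4m$.

Otherwise $m=B(K+\mu^2M)$, $\mu^2<1/2$ and $BK<M$. We apply the chain rule message by message. A bit carries at most $\log2$ nats. A signal of squared modulus at most $A$ in $\mathcal{CN}(0,\sigma^2)$ noise carries at most $\log(1+A/\sigma^2)$ nats. Hence
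$$J\le2\mu^2\sum_{i,b}|g_{i,b}|^2+2K\sum_b\log\Big(1+2MKP\sum_i|g_{i,b}|^2\Big)+2n_0r+2 .$$
Averaging over $\Omega$ with Jensen's inequality gives, in both cases and for either value of $v_j$,
$$\mathbb EJ\le CL_P^2m.$$

**Step 5: Conclusion.** The event $\max_ia_i\le\sqrt L$ fails with probability at most $2Me^{-(\sqrt L-1)^2/2}\le1/16$. On this event, Lemma 3 applies given $\Omega$, with $\rho=\delta\sqrt L\le1/2$. The reference law $P^0_\Pi$ is the same for both values of $v_j$.

By Pinsker's inequality and the triangle inequality, the total variation distance between the two laws of $(\Omega,\Pi)$ is at most
$$\tfrac1{16}+C\sqrt{\delta^2L\,L_P^2m}\le\tfrac14,$$
once the constant in $\delta$ is small enough. Every guess of $v_j$ from $(\Omega,\Pi)$ thus errs with probability at least $3/8$. So $\Pr(s_{i_0,t,j}\ne v_j)\ge3/8-1/32\ge1/4$. By (9), the expected regret averaged over $v$ is at least $\frac12\delta Md\sqrt T$. ∎

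### Part (b)

This is a phase construction of the kind used for batched bandits [18]. Put $n=8B$, $d'=\lfloor d/n\rfloor$, $T'=\lfloor T/n\rfloor$ and $\Delta=1/(2\sqrt{T'})$. Run $n$ phases of $T'$ rounds, and offer only the action $0$ in any remaining rounds.

Phase $l$ offers the hypercube $\{\pm1/\sqrt{d'}\}^{d'}$ on its own group of $d'$ coordinates. On those coordinates, $\theta^*$ is $\Delta\sqrt{d'}$ times independent uniform signs. Unused coordinates are zero. Then $\|\theta^*\|^2\le dd'/(4T')\le1$.

The history before phase $l$ is independent of that phase's signs. Consider the actions a device would take if it heard of no flag during the phase. Fix one sign $v_j$ of the phase and condition on the others. As in Step 2, these actions depend on $v_j$ only through $T'$ samples from $\mathcal N(v_j\Delta,1)$. The two laws of the samples are within total variation distance $1/2$. So each of these actions has the wrong $j$th sign with probability at least $1/4$.

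Let $p_l$ be the probability of a synchronization between two rounds of phase $l$. The true actions agree with those just described except with probability $p_l$, and $\sum_lp_l\le B=n/8$. Therefore
$$\mathbb E\mathcal R(T)\ge2\Delta MT'd'\sum_{l=1}^n\Big(\frac14-p_l\Big)\ge\frac18Mnd'\sqrt{T'}\ge cMd\sqrt{T/B}.\qquad∎$$
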